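\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}

\title{Two-Sample Test for Stochastic Block Models without Community Recovery: The Minimax Rate of the Maximum Grouped Difference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two stochastic block models on the same nodes may differ in the label of a single node. Tests based on the maximum entry-wise deviation are designed for such local changes. Their theory asks that a maximum grouped difference dominate $\sqrt{\log n}$, and also that every label can be recovered exactly. In this article, we determine how large the grouped difference must be when the second requirement is dropped. Suppose that the smallest of $K$ communities has size of order $n/K$, the largest is at most $R$ times as large, and the edge probabilities are at most $\rho$. We prove that the squared minimax separation rate, whenever a difference of this size is possible, is
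\[
\rho\left\{\log n+R\log\left(1+\sqrt{K\log n}/R\right)\right\}.
\]
Thus recovery is unnecessary for balanced communities, even when $K$ is of order $n/\log n$, while imbalance can raise the threshold by a power of $n$. The rate is attained by one maximum-type test, which has finite-sample level, uses none of $K$, $R$ and $\rho$, and needs no eigenvalue or separation condition. We extend the result to the maximum row norm and to the degree-corrected model. The test takes exponential time, and a polynomial-time variant is optimal for dense networks with $K=O(\log n)$.

\noindent\textbf{Keywords:} Maximum entry-wise deviation; Minimax rate; Network data; Stochastic block model; Two-sample test
\end{abstract}

\section{Introduction}

Networks on a fixed set of individuals are often observed twice, and one then wants to know whether their community structure has changed. The usual framework is the stochastic block model of Holland et al. (1983). It is given by a label map $g:[n]\to[K]$, where $[n]=\{1,\ldots,n\}$, and a symmetric matrix $B\in[0,1]^{K\times K}$. Distinct nodes $i$ and $j$ are joined independently with probability $P_{ij}=B_{g(i)g(j)}$.

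Existing two-sample tests fall roughly into two groups. The first avoids estimating the communities. Ghoshdastidar et al. (2020) used the spectral norm of the difference of the adjacency matrices, and Jin et al. (2024) used signed cycle counts. For edge probabilities of order $\rho$, their guarantees for a single pair of networks need the squared spectral norm of the change to dominate $n\rho$. Moving one node makes this quantity at most $n\rho^2$, so such a change is never covered.

The second group can detect small changes, but first estimates the latent structure. Gangrade et al. (2019) treated two balanced communities. Zheng (2025) tested for vertex-wise shifts when the edge-probability matrices have bounded condition numbers. Brahma et al. (2026) compared spectral projectors under lower bounds on the nonzero eigenvalues, with a slowly growing rank. Hu et al. (2021) introduced the maximum entry-wise deviation for goodness of fit, and Wu et al. (2022), Fu et al. (2022) and Wu \& Hu (2023) studied two-sample statistics of this type.

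Our starting point is Fu et al. (2022). They allow $K=o(n/\log^2n)$ and very unequal community sizes, and their signal condition is that a \emph{maximum grouped difference} dominate $\sqrt{\log n}$. They also assume that all labels are estimated correctly with probability tending to one. The signal condition concerns one node and one community, whereas exact recovery concerns every pair of communities and does not follow from their other assumptions. This raises a natural question. Is the signal condition enough by itself, and if not, what should replace $\sqrt{\log n}$?

We now state the problem formally. Let $\cX=(X_{ij})$ and $\cY=(Y_{ij})$ be independent adjacency matrices, with zero diagonals, from the models $(g_x,B_x)$ and $(g_y,B_y)$. Write $\delta_{ij}=P^x_{ij}-P^y_{ij}$. We test
\[
H_0:P^x=P^y\qquad\text{against}\qquad H_1:P^x\ne P^y .
\]
The maximum grouped differences in Assumption 3 of Fu et al. (2022) are
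\[
\Delta_x=\max_{i,v}\frac{1}{\sqrt{|g_x^{-1}(v)|}}\Big|\sum_{j\in g_x^{-1}(v)}\delta_{ij}\Big|
\]
and $\Delta_y$, defined likewise from $g_y$. Put $\Delta=\max(\Delta_x,\Delta_y)$ and
\begin{equation}\label{eq:psi}
\psi(m,s)=\log n+\frac sm\log\left(1+\frac{\sqrt{nm\log n}}{s}\right).
\end{equation}
We show that if the community sizes lie between $m$ and $M$, then the detection threshold for $\Delta^2$ is of order $\rho\,\psi(m,M)$. For dense balanced networks this is $\log n$, so the signal condition suffices. For unbalanced networks, no test need have power under it. To our knowledge, this is the first minimax rate for local changes between block models that holds for a general number of communities without any condition ensuring their recovery.

The form of \eqref{eq:psi} is familiar from sparse signal detection (Collier et al., 2017) and submatrix detection (Butucea \& Ingster, 2013; Chhor \& Knight, 2025; Knight \& Chhor, 2026). In submatrix detection, many rows change together against a constant background, and they can jointly pay for a scan over subsets of rows. Here a single row may change, against an unknown background. The direction of its change must be learned from the other members of its old and new communities, but a scan over those members would cost $m\log(n/m)$ rather than $\log n$. Our main step reduces the exponentially many candidate directions to a polynomial list, without finding any community. It borrows the weight-counting argument of Littlestone \& Warmuth (1994) and Freund et al. (1997). The idea of returning a list with one good member comes from list-decodable learning; see Charikar et al. (2017).

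Section 2 constructs the test and gives its size, its power and the lower bound. Section 3 treats degree correction, Section 4 computation, and Section 5 three examples. Section 6 is a discussion, and the proofs are in the Appendix.

\section{A LABEL-FREE TWO-SAMPLE TEST FOR THE STOCHASTIC BLOCK MODEL}

Throughout, $n\ge10$, the level $\alpha$ lies in $[1/n,1)$, and $\ell=15\log n$. Let $D_i$ be the $i$th row of $\cX-\cY$. For a weight vector $w\in\mathbb R^n$ and $\xi\in\{-1,0,1\}^n$, define the deviation
\[
Z(w,\xi)=\frac{\sum_jw_j\xi_j}{\big(\sum_jw_j^2\xi_j^2+\ell\|w\|_\infty^2\big)^{1/2}},\qquad Z(0,\xi)=0 .
\]
With known labels, one would take for $w$ the signed indicator of a community. We use random weight vectors instead. For integers $h\ge0$ and $H\ge1$, let
\[
\phi_{h,H}(k)=\operatorname{sign}(k)\,\big(\min(|k|,H)-h\big)_+ ,
\]
applied to vectors entry by entry. This is a clipped version of soft thresholding (Donoho \& Johnstone, 1994). For a distribution $\pi$ on weight vectors, let $\pi[\xi]$ be $\pi$ conditioned on the set
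\[
\mathcal A(\xi)=\{w:Z(w,\xi)\ge24\sqrt\ell\},
\]
with $\pi[\xi]=\pi$ if this set has probability zero. The weights for node $i$ are produced as follows.

1. \emph{Splitting.} For a nonempty interval $I\subset[n]$, let $J=I\setminus\{i\}$ and $A=[n]\setminus(I\cup\{i\})$. For $a,b\in A$, let $\xi_{ab}$ have $j$th entry $X_{aj}-Y_{bj}$ if $j\in J$, and $0$ otherwise.

2. \emph{Guessing.} For $a,b\in[n]$, let $\pi^0_{ab}$ be the law, given the data, of the following vector $w$. Draw $T$, $H$, $h+1$ and then $a_1,\ldots,a_T,b_1,\ldots,b_T$ independently and uniformly from $[n]$. If $a_t,b_t\in A$, $a_t<a$ and $b_t<b$ for all $t$, set $w=\phi_{h,H}(\sum_t\xi_{a_tb_t})$. Otherwise set $w=0$.

3. \emph{Reweighting.} Recursively, let $\pi_{ab}$ be the equally weighted mixture of $\pi^0_{ab}$ and the distributions $\pi_{a'b'}[\xi_{a'b'}]$ with $a',b'\in A$, $a'<a$ and $b'<b$.

4. \emph{Sampling.} Let $\Pi_i$ be the average of $\pi_{ab}$ over all $I$ and all $a,b\in[n]$. Draw $w_{iv}$, $1\le v\le n^{16}$, independently from $\Pi_i$.

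\medskip
The test statistic is the maximum entry-wise deviation
\[
L_n=\max_{i,v}Z(w_{iv},D_i).
\]
We reject $H_0$ if $L_n\ge q_\alpha:=\sqrt{2\log(n^{17}/\alpha)}$, and we say that node $i$ is \emph{flagged} if $\max_vZ(w_{iv},D_i)\ge q_\alpha$.

The principle is as follows. If $g_x(a)=g_x(i)$ and $g_y(b)=g_y(i)$, then $\xi_{ab}$ is an independent copy of $D_i$ on $J$. Step 2 guesses $T$ such copies with probability $n^{-O(T)}$, and then yields a good weight vector. In Step 3, each further copy multiplies the probability of this vector by a large power of $n$, unless good vectors already have probability $n^{-O(1)}$. As probabilities cannot exceed one, the latter must occur within $T$ steps.

\subsection{The Size}

\begin{theorem}\label{thm:size}
Let $\cX$ and $\cY$ have independent edges with arbitrary probabilities. With probability at least $1-\alpha$, no node $i$ that has $\delta_{ij}=0$ for all $j\ne i$ is flagged. In particular, $\bbP\{L_n\ge q_\alpha\}\le\alpha$ under $H_0$.
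\end{theorem}

\subsection{The Power}

The assumptions for power concern only one node $i$.

\begin{assumption}\label{as:rho}
For some $\rho\in(0,1]$, we have $P^x_{ij},P^y_{ij}\le\rho$ for all $j\ne i$.
\end{assumption}

\begin{assumption}\label{as:m}
In each model, the community of $i$ has at least $m\ge5$ nodes.
\end{assumption}

The edge probabilities need not be bounded below, and the rows of $B_x$ and $B_y$ may be arbitrarily close. The two models may have different numbers of communities.

\begin{theorem}\label{thm:power}
There is an absolute constant $C$ with the following property. Suppose that node $i$ satisfies Assumptions \ref{as:rho} and \ref{as:m}, and that some nonempty $V\subset[n]\setminus\{i\}$ satisfies
\begin{equation}\label{eq:signal}
\sum_{j\in V}\delta_{ij}^2\ge C\rho\,\psi(m,|V|).
\end{equation}
Then node $i$ is flagged with probability at least $1-1/n$.
\end{theorem}

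The set $V$ need not be a community. Theorems \ref{thm:size} and \ref{thm:power} show that the procedure also locates changed rows, with family-wise error control.

\subsection{The Minimax Rate}

Let $\mathcal M(m,M,\rho)$ be the class of pairs of block models with all community sizes in $[m,M]$ and all entries of $B_x,B_y$ at most $\rho$. In this class $\Delta^2\le M\rho^2$. Define
\[
\Delta_*^2=\min\{\rho\,\psi(m,M),\,M\rho^2\}.
\]

\begin{theorem}\label{thm:lower}
Let $8m\le n$, $3m\le M\le n$ and $\beta\in(0,1]$. For every test, the maximal Type I error over $\mathcal M(m,M,\rho)$ plus the maximal Type II error over the pairs in this class with $\min(\Delta_x,\Delta_y)^2\ge2^{-10}\beta\Delta_*^2$ is at least
\[
1-4\beta-n^{-1/4}-1/\log n .
\]
This remains true if $B_x=B_y$ is a known matrix with entries in $[\rho/4,3\rho/4]$, and $g_x$ and $g_y$ differ in at most one node.
\end{theorem}

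\begin{corollary}\label{cor}
Let $5\le m\le n/8$ and $3m\le M\le n$, where $m$, $M$ and $\rho$ may depend on $n$.

(i) The minimax separation rate for $\Delta$ over $\mathcal M(m,M,\rho)$ is $\Delta_*$. That is, the proposed test has power at least $1-1/n$ whenever $\Delta^2\ge(C+1)\Delta_*^2$, and at separation $o(\Delta_*)$ the minimax sum of the two errors tends to one.

(ii) In the same sense, the squared minimax separation rate for the maximum row norm $\max_i(\sum_j\delta_{ij}^2)^{1/2}$ over $\mathcal M(m,n,\rho)$ is
\[
\min\Big\{\rho\big(\log n+\sqrt{(n/m)\log n}\big),\ n\rho^2\Big\}.
\]
\end{corollary}

Write $R=M/m$, and suppose that $m\asymp n/K$, as in Fu et al. (2022). Then
\[
\psi(m,M)\asymp
\begin{cases}
\log n+R\log\big(e\sqrt{K\log n}/R\big), & R\le\sqrt{K\log n},\\
\log n+\sqrt{K\log n}, & R>\sqrt{K\log n}.
\end{cases}
\]
If $K=O(\log n)$, this is of order $\log n$ whatever the imbalance. If $K\ge n^c$ for a fixed $c>0$, it is of order $\log n$ if and only if $R$ is bounded. This answers the question in the Introduction.

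\section{EXTENSION}

In the degree-corrected model of Karrer \& Newman (2011), $P_{ij}=\theta_i\theta_jB_{g(i)g(j)}$ with all $\theta_i>0$. Rows in one community are now proportional rather than equal. We make them equal by thinning, which avoids estimating $\theta$.

Let $\eta^x_{aj}$ and $\eta^y_{aj}$, $a,j\in[n]$, be independent uniform variables on $[0,1]$. In Step 1, replace $\xi_{ab}$ by the set $\mathcal C_{ab}$ of all vectors supported on $J$ with entries
\begin{equation}\label{eq:thin}
X_{aj}\one\{\eta^x_{aj}\le u\}-Y_{bj}\one\{\eta^y_{bj}\le u'\},\qquad j\in J,
\end{equation}
for some $u,u'\in[0,1]$. It has at most $(|J|+1)^2\le n^2$ elements. In Step 2, use a uniformly drawn element of $\mathcal C_{a_tb_t}$ for each $t$. In Step 3, include one component $\pi_{a'b'}[\xi]$ for each $\xi\in\mathcal C_{a'b'}$.

\begin{theorem}\label{thm:dc}
Theorem \ref{thm:size} holds for the modified test. Let $\gamma\in(0,1]$ and let node $i$ satisfy Assumption \ref{as:rho}. Suppose that, in each of two degree-corrected models, the community of $i$ contains at least $m\ge5$ nodes $a$ with $\theta_a\ge\gamma\theta_i$. If \eqref{eq:signal} holds with $C/\gamma$ in place of $C$, then node $i$ is flagged with probability at least $1-1/n$.
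\end{theorem}

The degree parameters may differ between the two networks. If their ratios within communities are bounded, the rates in Corollary \ref{cor} are unchanged, since the lower bound uses the submodel $\theta\equiv1$.

\section{COMPUTATION}

The construction above takes exponential time, and a polynomial-time version is unlikely to exist. Let $\cX$ be an Erd\H{o}s--R\'enyi graph with edge probability $1/2$, and let $\cY$ be another one with a planted clique of size $m$. These are balanced block models with $\Delta\ge\sqrt m/2$. A test with the guarantee of Theorem \ref{thm:power} therefore detects cliques whose size is a large multiple of $\log n$. Under the planted clique conjecture, this cannot be done in polynomial time.

For few communities, a projection in the manner of McSherry (2001) suffices. For each $(i,I)$ in Step 1 with $A$ and $J$ nonempty, let $G$ be the matrix obtained by stacking the $A\times J$ submatrices of $\cX$ and $\cY$. For $1\le k\le|J|$, let $\Gamma_k$ project onto its first $k$ right singular vectors. Reject $H_0$ if, for some $(i,I,k)$,
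\[
\|\Gamma_k(D_i)_J\|_2^2>k+2\log(n^4/\alpha).
\]

\begin{theorem}\label{thm:poly}
This polynomial-time test has level $\alpha$. There is an absolute constant $C'$ such that, on $\mathcal M(m,n,1)$ with $m\ge5$, its power is at least $1-1/n$ whenever $\max_i\sum_{j\ne i}\delta_{ij}^2\ge C'(n/m+\log n)$.
\end{theorem}

It attains the rates of Corollary \ref{cor} when $\rho\asymp1$ and $n/m=O(\log n)$.

\section{EXAMPLES}

\textbf{Many balanced communities.} Let all community sizes be of order $n/K$. Move one node between two communities whose rows in $B$ differ by a fixed amount in one entry. Then $\Delta^2\asymp n/K$, so the change is detected for all $K\le cn/\log n$, where $c>0$ is a small constant. The rest of $B$ is arbitrary. It may, for instance, contain long chains of communities in which neighbours are statistically indistinguishable.

\textbf{Unbalanced communities.} Take $m=\lceil n^{2/3}\rceil$, $M=n$ and $\rho=1$, so that $\Delta_*^2\asymp n^{1/6}\sqrt{\log n}$. The models in the proof of Theorem \ref{thm:lower} have $K\asymp n^{1/3}$. Adding a sufficiently small multiple of the identity to $B$ makes its rows distinct and changes the laws negligibly. They then satisfy Assumptions 1 and 2 of Fu et al. (2022), yet grouped differences of size $n^{1/12}$ cannot be detected. So exact recovery cannot be dropped under those assumptions.

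\textbf{Complementary probabilities.} We use $\cX-\cY$ rather than the cross-centered sum of Fu et al. (2022) for the following reason. Let $g_x=g_y$ and $B^y_{uv}=1-B^x_{uv}$. With the true parameters inserted, the summands of their statistic are
\[
\frac{X_{ij}-P^y_{ij}}{\sqrt{P^y_{ij}(1-P^y_{ij})}}+\frac{Y_{ij}-P^x_{ij}}{\sqrt{P^x_{ij}(1-P^x_{ij})}} .
\]
These have mean zero and variance two, as under $H_0$, although $\Delta$ may be of order $\sqrt n$. Their signal condition does not exclude this cancellation. Theorem \ref{thm:power} covers such alternatives.

\section{DISCUSSION}

We have determined the minimax rate of the maximum grouped difference for two block models whose communities need not be recoverable. The rate is governed by the imbalance of the community sizes, and it is already attained by the move of a single node.

The results are theoretical. The constants are large, we report no numerical experiments, and the main test is not proposed for practical use. Three problems remain open: the sharp constants, the best polynomial-time rate for larger $K$ and for sparse networks, and the improvement that is possible when many nodes move.

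\section{APPENDIX}

We first give three lemmas. The first is Bernstein's inequality; see Vershynin (2018, Theorem 2.8.4).

\begin{lemma}\label{lem:bern}
Let $S$ be a sum of independent centered variables bounded by $b$ in absolute value, with $\operatorname{Var}S\le v$. Then $\bbP\{|S|>t\}\le2\exp\{-t^2/(2v+2bt/3)\}$. In particular, $|S|\le\sqrt{2v\ell}+2b\ell/3$ with probability at least $1-2n^{-15}$.
\end{lemma}

For a random $\xi\in\{-1,0,1\}^n$ with independent entries, define the population deviation
\[
r_\xi(w)=\frac{\sum_jw_j\bbE\xi_j}{\big(\sum_jw_j^2\bbE\xi_j^2+\ell\|w\|_\infty^2\big)^{1/2}},\qquad r_\xi(0)=0.
\]
It depends only on the law of $\xi$.

\begin{lemma}\label{lem:score}
For fixed $w$, the following hold with probability at least $1-4n^{-15}$.

(a) If $r_\xi(w)\ge6\sqrt\ell$, then $Z(w,\xi)\ge2\sqrt\ell$.

(b) If $r_\xi(w)<6\sqrt\ell$, then $w\notin\mathcal A(\xi)$.

(c) If $r_\xi(w)\ge50\sqrt\ell$, then $w\in\mathcal A(\xi)$.
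\end{lemma}

\begin{proof}
We may assume $\|w\|_\infty=1$. Put $\widehat\sigma^2=\sum_jw_j^2\xi_j^2$ and $\sigma^2=\bbE\widehat\sigma^2$. By Lemma \ref{lem:bern}, with the stated probability,
\[
|\langle w,\xi-\bbE\xi\rangle|\le\sigma\sqrt{2\ell}+4\ell/3\le2\sqrt{\ell(\sigma^2+\ell)},\qquad
|\widehat\sigma^2-\sigma^2|\le\sigma\sqrt{2\ell}+2\ell/3 .
\]
The second bound gives $\widehat\sigma^2+\ell\le4(\sigma^2+\ell)$. Also $\widehat\sigma^2+\ell\ge(\sigma^2+\ell)/9$. This is trivial if $\sigma^2\le8\ell$, and otherwise follows from $\sigma\sqrt{2\ell}\le\sigma^2/2$. Hence $Z(w,\xi)=c_1(r_\xi(w)+c_2)$ with $1/2\le c_1\le3$ and $|c_2|\le2\sqrt\ell$, which gives all three claims.
\end{proof}

\begin{lemma}\label{lem:seed}
There is an absolute constant $C_0$ with the following property. Let $\rho\in(0,1]$, $p,q\in[0,\rho]^n$ and $d=p-q$. Let $\xi$ have entries $\mathrm{Bernoulli}(p_j)-\mathrm{Bernoulli}(q_j)$, with all these variables independent. Let $S$ be the sum of $T\ge1$ independent copies of $\xi$. Suppose that a set $V$ of size $s\ge1$ satisfies
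\[
Q:=\sum_{j\in V}d_j^2\ge C_0\rho\,\psi(T,s).
\]
Put $h=\lfloor T\sqrt{Q/(8s)}\rfloor$, $H=\lceil4T\rho\rceil$ and $w=\phi_{h,H}(S)$. Then $h\le T\rho$, and $r_\xi(w)\ge50\sqrt\ell$ with probability at least $1-4n^{-15}$.
\end{lemma}

\begin{proof}
Let $\mu=\sum_jd_j\bbE w_j$, $\nu=\sum_jw_j^{(2)}$ with $w_j^{(2)}=\bbE w_j^2$, and $\lambda=TQ/(s\rho)$. Since $Q\le s\rho^2$, we have $h\le T\rho$ and $\lambda\le T\sqrt{Q/s}\le T\rho$. Assume $C_0\ge640$.

\emph{The mean.} Fix $j$, and suppose by symmetry that $d_j\ge0$. As $\phi_{h,H}$ is odd and nondecreasing, $\bbE w_j\ge0$. With independent binomials, put
\[
f(u)=\bbE\phi_{0,H}\big(\mathrm{Bin}(T,u)-\mathrm{Bin}(T,q_j)\big).
\]
Then $f(q_j)=0$, and for $u\le\rho$ Markov's inequality gives
\[
f'(u)=T\,\bbP\{-H\le\mathrm{Bin}(T-1,u)-\mathrm{Bin}(T,q_j)\le H-1\}\ge T(1-2T\rho/H)\ge T/2 .
\]
Since $|\phi_{h,H}-\phi_{0,H}|\le h$, we get $d_j\bbE w_j\ge Td_j^2/2-h|d_j|\ge Td_j^2/4-h^2/T$. Using this on $V$, and nonnegativity elsewhere,
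\begin{equation}\label{eq:mu}
\mu\ge TQ/4-sh^2/T\ge TQ/8 .
\end{equation}

\emph{The second moment.} Let $\tilde S_j=S_j-Td_j$. The definition of $\phi_{h,H}$ gives $w_jS_j\ge w_j^2+h|w_j|$. Therefore
\[
Td_jw_j\ge w_j^2-|w_j|(|\tilde S_j|-h)_+\ge\tfrac12w_j^2-\tfrac12(|\tilde S_j|-h)_+^2 .
\]
We claim that $\bbE(|\tilde S_j|-h)_+^2\le6T\rho e^{-\lambda/320}$. If $h=0$, then $\lambda<\sqrt8$, and the claim follows from $\bbE\tilde S_j^2\le2T\rho$. If $h\ge1$, then $T\rho\ge1$ and $h^2\ge T\rho\lambda/32$. In this case $\bbE\tilde S_j^4\le2T\rho+3(2T\rho)^2\le14T^2\rho^2$, and Lemma \ref{lem:bern} gives $\bbP\{|\tilde S_j|>h\}\le2e^{-h^2/(5T\rho)}$. The Cauchy--Schwarz inequality proves the claim. Thus
\begin{equation}\label{eq:nu}
\nu\le2T\mu+6nT\rho e^{-\lambda/320}.
\end{equation}

\emph{Use of the signal condition.} The hypothesis and \eqref{eq:mu} give $T\rho\log n\le8\mu/C_0$. The hypothesis also gives $\sqrt{nT\log n}/s\le e^{\lambda/C_0}-1\le(\lambda/C_0)e^{\lambda/C_0}$. Squaring,
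\begin{equation}\label{eq:key}
nT\rho^2e^{-\lambda/320}\log n\le T^2Q^2/C_0^2 .
\end{equation}
From \eqref{eq:mu}--\eqref{eq:key},
\begin{equation}\label{eq:small}
\rho\nu\log n\le(16/C_0+384/C_0^2)\mu^2\le17\mu^2/C_0 .
\end{equation}
We also have
\begin{equation}\label{eq:H}
H\log n\le40\mu/C_0 .
\end{equation}
For $T\rho\ge1$ this follows from $H\le5T\rho$. For $T\rho<1$ we have $H\le4$ and $\lambda<1$. Then \eqref{eq:key} and $Q\le n\rho^2$ give $\log n\le2TQ/C_0^2\le16\mu/C_0^2$, which again implies \eqref{eq:H}.

\emph{Concentration.} The $w_j$ are independent and bounded by $H$. By Lemma \ref{lem:bern}, with probability at least $1-4n^{-15}$,
\[
\langle w,d\rangle\ge\mu-\sqrt{2\rho\nu\ell}-4H\ell/3,\qquad\|w\|_2^2\le2\nu+2H^2\ell .
\]
By \eqref{eq:small} and \eqref{eq:H}, the first bound is at least $\mu/2$ when $C_0$ is large. Since $\bbE\xi_j^2\le2\rho$,
\[
\frac{r_\xi(w)}{\sqrt\ell}\ge\frac{\mu/2}{\sqrt{4\rho\nu\ell+5H^2\ell^2}} .
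\]
By \eqref{eq:small} and \eqref{eq:H} again, this exceeds $50$ for a large absolute constant $C_0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:size}}

The argument covers both versions of the test. The vectors $w_{iv}$ use no edge at node $i$, so they are independent of $D_i$. If $\delta_{ij}=0$ for all $j\ne i$, the entries of $D_i$ are independent and symmetric. Condition on $w_{iv}$ and on the absolute values of these entries, and apply Hoeffding's inequality to their signs, as in Efron (1969). This gives
\[
\bbP\{Z(w_{iv},D_i)\ge q_\alpha\}\le e^{-q_\alpha^2/2}=\alpha n^{-17}.
\]
There are at most $n^{17}$ pairs $(i,v)$.\hfill$\square$

\subsection{Proof of Theorems \ref{thm:power} and \ref{thm:dc}}

We prove both theorems at once, with $C=24C_0$. For Theorem \ref{thm:power}, read $\gamma=1$ and $\mathcal C_{ab}=\{\xi_{ab}\}$. Let $T=\lfloor(m-1)/4\rfloor$. Then $m/8\le T\le m$, so $\psi(T,s)\le8\psi(m,s)$ for all $s$.

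\emph{Choice of the interval.} In each model, choose $4T$ nodes $a\ne i$ in the community of $i$ with $\theta_a\ge\gamma\theta_i$. Cut $[n]$ just after the $2T$th smallest node of each of these two sets. This gives at most three intervals, each of which misses at least $2T$ nodes of both sets. One of them, $I$, carries at least a third of $\sum_{j\in V}\delta_{ij}^2$. For this $I$, the set $A$ contains chosen nodes $a_1<\cdots<a_{2T}$ of the first model and $b_1<\cdots<b_{2T}$ of the second.

Let $\xi^t\in\mathcal C_{a_tb_t}$ be the vector \eqref{eq:thin} with $u=\gamma\theta^x_i/\theta^x_{a_t}$ and $u'=\gamma\theta^y_i/\theta^y_{b_t}$. For Theorem \ref{thm:power}, it is simply $\xi_{a_tb_t}$. Since $A\cap J=\emptyset$, the vectors $\xi^1,\ldots,\xi^{2T}$ are independent. They have the law of $\xi$ in Lemma \ref{lem:seed}, with
\[
p_j=\gamma P^x_{ij}\one\{j\in J\},\qquad q_j=\gamma P^y_{ij}\one\{j\in J\}.
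\]
Here $p_j,q_j\le\gamma\rho$ and $Q\ge\gamma C\rho\,\psi(m,|V|)/3\ge C_0\gamma\rho\,\psi(T,|V|)$. So Lemma \ref{lem:seed} applies with $\gamma\rho$ in place of $\rho$. Its integers satisfy $h\le T<n$ and $H\le4T<n$. Put
\[
w^*=\phi_{h,H}(\xi^1+\cdots+\xi^T).
\]

\emph{Two likely events.} Let $\mathcal G$ be the nonrandom set of vectors $w$ supported on $J$ with $r_\xi(w)\ge6\sqrt\ell$. For $1\le t\le T$, write $\pi^t=\pi_{a_{T+t}b_{T+t}}$ and $\mathcal A_t=\mathcal A(\xi^{T+t})$. By Lemmas \ref{lem:seed} and \ref{lem:score}(c), with probability at least $1-4(T+1)n^{-15}$,
\begin{equation}\label{eq:E1}
w^*\in\mathcal A_t\quad\text{for all }t\le T .
\end{equation}
By induction, $\pi_{ab}$ depends only on the rows before $a$ of the $A\times J$ submatrix of $\cX$, the rows before $b$ of that of $\cY$, and their thinning variables. Hence $\pi^t$ is independent of $\xi^{T+t}$, and Lemma \ref{lem:score}(b) gives $\bbE\,\pi^t(\mathcal A_t\setminus\mathcal G)\le4n^{-15}$. By Markov's inequality, with probability at least $1-8Tn^{-4}$,
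\begin{equation}\label{eq:E2}
\pi^t(\mathcal A_t\setminus\mathcal G)\le n^{-11}/2\quad\text{for all }t\le T .
\end{equation}

\emph{Counting weights.} Assume \eqref{eq:E1} and \eqref{eq:E2}. Step 2, at $(a_{T+1},b_{T+1})$, produces $w^*$ with probability at least $n^{-3-4T}\ge n^{-7T}$. Each mixture in Step 3 has at most $n^4$ components. Therefore
\[
\pi^1(\{w^*\})\ge n^{-4-7T},\qquad
\pi^{t+1}(\{w^*\})\ge n^{-4}\,\frac{\pi^t(\{w^*\})}{\pi^t(\mathcal A_t)}\quad(t<T).
\]
Together with $\pi^T(\{w^*\})\le\pi^T(\mathcal A_T)$, these inequalities give
\[
\prod_{t=1}^T\pi^t(\mathcal A_t)\ge n^{-11T}.
\]
Thus $\pi^t(\mathcal A_t)\ge n^{-11}$ for some $t$, and then $\pi^t(\mathcal G)\ge n^{-11}/2$ by \eqref{eq:E2}. There are at most $n^4$ triples $(I,a,b)$, so $\Pi_i(\mathcal G)\ge n^{-15}/2$. With conditional probability at least $1-e^{-n/2}$, some $w_{iv}$ lies in $\mathcal G$.

\emph{Conclusion.} For $j\in J$ we have $\bbE\xi_j=\gamma\,\bbE D_{ij}$ and
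\[
\bbE\xi_j^2=\gamma(P^x_{ij}+P^y_{ij})-2\gamma^2P^x_{ij}P^y_{ij}\ge\gamma\,\bbE D_{ij}^2 .
\]
So $r_{D_i}(w)\ge r_\xi(w)\ge6\sqrt\ell$ for all $w\in\mathcal G$. The sampled vectors are independent of $D_i$. Apply Lemma \ref{lem:score}(a) to the first of them that lies in $\mathcal G$. Outside an event of probability $4n^{-15}$, its deviation is at least $2\sqrt\ell\ge6\sqrt{\log n}\ge q_\alpha$. As $T\le n/4$ and $n\ge10$, the failure probabilities sum to less than $1/n$.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:lower}}

\emph{Construction.} Let $s=\min(M,\lfloor n/8\rfloor)$ and $k=\lfloor n/(4s)\rfloor$. Then $s\ge\max(m,M/16)$ and $k\ge\max(2,n/(8s))$. Define $\epsilon>0$ by $s\epsilon^2=2^{-10}\beta\Delta_*^2$. Since $\psi(m,s)/s$ decreases in $s$,
\begin{equation}\label{eq:eps}
\epsilon\le\rho/8,\qquad s\epsilon^2\le\beta\rho\,\psi(m,s)/64 .
\end{equation}
Split $[n]$ into fixed sets $U$, $J$ and $W$ with $|U|=m$ and $|J|=2sk$, so that $|W|\ge3n/8$. Arrange $J$ in $s$ groups of $k$ pairs. Independently in each group, pick a pair uniformly and give its nodes the values $+1$ and $-1$ in random order. Give all other nodes the value $0$. This defines $z\in\{-1,0,1\}^J$.

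The communities of $g^z$ are $U$, the two sets $V_\pm=\{j:z_j=\pm1\}$, and parts of $W$ and of $\{j:z_j=0\}$ with fixed sizes in $[m+1,2m+1]$. Such parts exist because both sets have at least $2m$ nodes. Let $B$ equal $\rho/2\pm\epsilon$ between $U$ and $V_\pm$, and $\rho/2$ elsewhere.

Under the null prior, both models are $(g^z,B)$. Under the alternative prior, a uniformly chosen node $i\in W$ is moved to $U$ in $g_y$. All these pairs lie in $\mathcal M(m,M,\rho)$. The node $i$ and the community $V_+$ show that $\min(\Delta_x,\Delta_y)^2\ge s\epsilon^2$ under the alternative. It remains to bound the total variation distance between the two mixtures.

Let $F_z$ be the product of the laws $\mathrm{Bernoulli}(\rho/2+\epsilon z_j)$, $j\in J$. Let $\bar F_t$ be the posterior mean of $F_z$ after $t$ independent draws from $F_z$. Under the null prior, only the $2m$ rows of $\cX$ and $\cY$ on $U\times J$ depend on $z$. So the likelihood ratio of the mixtures is
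\[
\bar\Lambda=\frac1{|W|}\sum_{i\in W}\Lambda_i,\qquad\Lambda_i=\frac{\bar F_{2m}}{F_0}\big((Y_{ij})_{j\in J}\big).
\]
Under the null mixture, the $\Lambda_i$ are independent with mean one given those $2m$ rows.

\emph{Information in one row.} Put $\kappa_t=\bbE\,\mathrm{KL}(\bar F_t\|F_0)$, so that $\bbE_0\Lambda_i\log\Lambda_i=\kappa_{2m}$. Since $\bar F_t$ is a martingale and the divergence is convex, $\kappa_t$ is nondecreasing and at most $\bbE\,\mathrm{KL}(F_z\|F_0)$. With $v=(\rho/2)(1-\rho/2)\ge\rho/4$,
\[
\sum_\zeta\frac{F_z(\zeta)F_{z'}(\zeta)}{F_0(\zeta)}=\prod_{j\in J}\Big(1+\frac{\epsilon^2z_jz_j'}{v}\Big)\le e^{\epsilon^2\langle z,z'\rangle/v}.
\]
The inequality $\mathrm{KL}\le\log(1+\chi^2)$ first gives
\begin{equation}\label{eq:k1}
\kappa_{2m}\le8s\epsilon^2/\rho .
\end{equation}
Next, by the chain rule, $2m\kappa_{2m}\le\sum_{t=0}^{4m-1}\kappa_t=\mathrm{KL}(\bbE F_z^{\otimes4m}\|F_0^{\otimes4m})$. For independent $z$ and $z'$, each group contributes $2$ or $-2$ to $\langle z,z'\rangle$ with probability $1/(2k)$ each, and $0$ otherwise. The standard second moment calculation yields
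\begin{equation}\label{eq:k2}
\kappa_{2m}\le\frac{s}{2m}\log\Big(1+\frac{\cosh(8m\epsilon^2/v)-1}{k}\Big)
\le\frac{4s^2}{mn}\Big(\cosh\frac{32m\epsilon^2}{\rho}-1\Big).
\end{equation}
Let $\omega=\sqrt{nm\log n}/s$. If $(s/m)\log(1+\omega)\le\log n$, then \eqref{eq:eps} and \eqref{eq:k1} give $\kappa_{2m}\le\beta\log n$. Otherwise \eqref{eq:eps} gives $32m\epsilon^2/\rho\le\beta\log(1+\omega)$, and by convexity
\[
\cosh(\beta\log(1+\omega))-1\le\beta\{\cosh(\log(1+\omega))-1\}\le\beta\omega^2/2 .
\]
Then \eqref{eq:k2} applies. In both cases $\kappa_{2m}\le2\beta\log n$.

\emph{Truncation.} Since $u\log u\ge-1/e$,
\[
\tau:=\bbE_0\,\Lambda_i\one\{\Lambda_i>\sqrt n\}\le\frac{2(\kappa_{2m}+1/e)}{\log n}\le4\beta+\frac1{\log n}.
\]
The conditional variance of $\Lambda_i\one\{\Lambda_i\le\sqrt n\}$ is at most $\sqrt n$. Hence the total variation distance is
\[
\tfrac12\bbE_0|\bar\Lambda-1|\le\tfrac12\big(\sqrt n/|W|\big)^{1/2}+\tau\le n^{-1/4}+4\beta+1/\log n .
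\]
The sum of the two maximal errors is at least one minus this distance.\hfill$\square$

\subsection{Proof of Corollary \ref{cor}}

Suppose that $\Delta^2\ge(C+1)\Delta_*^2$. Since $\Delta^2\le M\rho^2$, we must have $\Delta_*^2=\rho\,\psi(m,M)$. Let the node $i$ and the community $V$ attain $\Delta$. By the Cauchy--Schwarz inequality,
\[
\sum_{j\in V\setminus\{i\}}\delta_{ij}^2\ge\Delta^2-\rho^2\ge C\rho\,\psi(m,M).
\]
As $\psi(m,s)$ increases in $s$, Theorem \ref{thm:power} applies. The lower bound in (i) is Theorem \ref{thm:lower} with $\beta\to0$.

For (ii), argue in the same way with $M=n$ and $V=[n]$. The squared maximum row norm lies between $\Delta^2$ and $n\rho^2$, and $\psi(m,n)\asymp\log n+\sqrt{(n/m)\log n}$.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:poly}}

Hsu et al. (2012) show the following. If $\bbE e^{\langle u,\zeta\rangle}\le e^{\sigma^2\|u\|_2^2/2}$ for all $u$ and $\Gamma$ is a projection of rank $k$, then $\|\Gamma\zeta\|_2^2\le\sigma^2(k+2\sqrt{kt}+2t)$ with probability at least $1-e^{-t}$. The vector $\zeta=(D_i-\bbE D_i)_J$ is independent of $G$ and satisfies the hypothesis with $\sigma^2=1/2$. Thus
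\begin{equation}\label{eq:hkz}
\bbP\{\|\Gamma_k\zeta\|_2^2>k+2t\}\le e^{-t}.
\end{equation}
A union bound over at most $n^4$ triples gives the level.

For the power, choose $T$ and $I$ as in the proof of Theorem \ref{thm:power}, with $V=[n]\setminus\{i\}$. Let $d=(\delta_{ij})_{j\in J}$, and let $k\le2n/m$ be the rank of $\bbE G$. The entries of $G-\bbE G$ are independent, centered and bounded. So $\|G-\bbE G\|\le C_1\sqrt n$ with probability at least $1-2e^{-n}$, for an absolute constant $C_1$ (Vershynin, 2018, Theorem 4.4.5). By Weyl's inequality, $\|\bbE G-(\bbE G)\Gamma_k\|\le2C_1\sqrt n$ on this event.

Averaging over the $2T$ chosen rows of each network gives $d=(\bbE G)^\top u$ with $\|u\|_2^2=1/T\le8/m$. By \eqref{eq:hkz} with $t=2\log n$, with probability at least $1-1/n$,
\[
\|\Gamma_k(D_i)_J\|_2\ge\|d\|_2-2C_1\sqrt{8n/m}-\sqrt{k+4\log n}.
\]
Since $\|d\|_2^2\ge C'(n/m+\log n)/3$, the test rejects when $C'$ is large enough.\hfill$\square$

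\end{document}
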